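# A Nearly Linear Time Method for Solving the Semidefinite Relaxation of Graph Bisection to Relative Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the standard semidefinite relaxation for splitting a connected graph with positive edge weights into two parts of prescribed sizes. We give a randomized method that, with high probability, returns exactly feasible primal and dual solutions whose values are within a factor $1+\varepsilon$. For $n$ vertices and $m$ edges it uses $\tilde O(m\varepsilon^{-3/2}+n\varepsilon^{-2})$ real arithmetic operations, where $\tilde O$ hides powers of the logarithms of $n$, $1/\varepsilon$ and the ratio of the edge weights. The bound is uniform in the part sizes and the optimal value, and requires neither a spectral gap nor a Slater point. The method is driven by rank-one cuts, computes no eigendecomposition, and stops on its own certificate. A simpler version solves the min-uncut relaxation of a connected non-bipartite graph to the same relative accuracy in $\tilde O(m\varepsilon^{-3/2})$ operations.

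**Keywords:** Semidefinite Programming, Graph Partitioning, Rank-One Cuts, Nearly Linear Time

## 1 Introduction

Graph bisection is one of the oldest applications of semidefinite programming (SDP) to combinatorial optimization. Its SDP bound goes back, in eigenvalue form, at least to Boppana [3], and it is used in exact algorithms such as that of Karisch et al [11]. Interior point methods compute it to high accuracy [7]. These methods, including recent faster ones [21], work with dense matrices even when the graph is sparse.

Several first-order methods run in nearly linear time on related problems. Building on Arora and Kale [2], Lee and Padmanabhan [14] solve SDP problems with only diagonal constraints in time $\tilde O(m\varepsilon^{-7/2})$. Their error is $\varepsilon$ times the total edge weight. The guarantees of Mei et al [15] for the Burer–Monteiro factorization [4] are also additive. Such errors are acceptable for max-cut, but they exceed the bisection bound itself when the graph has a small separator.

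Relative accuracy is available for the weaker bound given by the second Laplacian eigenvalue [22], and for packing SDP problems [1, 20]. The bisection relaxation is not in packing form, and the authors of a proposed solver for mixed packing and covering constraints have reported an error in its analysis [9]. The closest results are those of Orecchia and Vishnoi [19] and Orecchia et al [18]. The latter find, in time $\tilde O(m)$ for constant $b$, either an $\Omega(b)$-balanced cut of conductance $O(\sqrt\gamma)$ or an SDP certificate that every $b$-balanced cut has conductance $\Omega(\gamma)$. This relaxes the balance constraint, and even a very small relaxation can change the SDP bound by a factor of order $n$ (Section 2.1).

Outer approximation methods replace the semidefinite constraint by cuts, usually generated from eigenvectors [6, 12]. Sugishita and Anjos [24] combine such cuts with subgradient projection and test their method on graph partitioning and max-cut with a relative tolerance. They name three open issues. Every iterate must be projected onto the semidefinite cone, the stopping test needs the optimal value, and no non-asymptotic rate is known.

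We give a method that resolves all three issues for their two problem families. For a connected graph with positive weights and any prescribed part sizes, it solves the bisection relaxation within a factor $1+\varepsilon$, with high probability, in $\tilde O(m\varepsilon^{-3/2}+n\varepsilon^{-2})$ real arithmetic operations (Theorem 5). The primal and dual solutions are exactly feasible, and the primal one has rank $\tilde O(1/\varepsilon)$. To our knowledge, this is the first approximation scheme for the relaxation that runs in nearly linear time for fixed $\varepsilon$ and polynomially bounded weights. The method differs from that of [24], and we do not prove a rate for theirs.

There are two main ingredients. The first is a separation routine that finds a violated rank-one cut with bounded entries, or else repairs the dual solution cheaply. The existence of such cuts is the content of Gaussian rounding [5, 16], and accumulating penalties against a trace potential is in the spirit of [18, 19]. Our contribution is to use Stein's identity [23] to show that the penalties computed from a single random vector suffice.

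The second is a primal step that preserves balance exactly. It appends the cut as a new column of a low-rank factor, as in [10], and then recentres the configuration on the sphere, a device that goes back to Hersch [8]. Recentring becomes singular as the solution approaches rank one, which is exactly when the relaxation is tight. We control this regime with a barrier and a cancellation estimate.

Section 2 describes the method and states its guarantees. Section 3 adapts it to max-cut, and Section 4 discusses its limitations. The proofs are in the appendices.

## 2 Existing and Proposed Approaches

### 2.1 The Relaxation and Rank-One Cuts

**Assumption 1.** *Let the following hold:*

1. *The graph is simple and connected, with $n\ge3$ vertices, $m$ edges and weights $w_{ij}>0$. The ratio of the largest to the smallest weight is $W$.*
2. *The difference $d$ between the part sizes is an integer with $0\le d\le n-1$.*
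3. *Arithmetic operations, comparisons and square roots of real numbers have unit cost, as does drawing a uniform or Gaussian random number.*

Throughout, $O(\cdot)$ hides absolute constants and $\tilde O(\cdot)$ hides powers of $\log(nW/\varepsilon)$. Let $L$ be the Laplacian, $J$ the all-ones matrix and $\bullet$ the trace inner product. The relaxation and its dual are

$$f^*=\min\{L\bullet X:\ \operatorname{diag}(X)=\mathbf 1,\ J\bullet X=d^2,\ X\succeq0\},\tag{1}$$

$$\sup\{\mathbf 1^Ty-td^2:\ L-\operatorname{Diag}(y)+tJ\succeq0\}.\tag{2}$$

Every partition whose sizes differ by $d$ cuts edges of total weight at least $f^*/4$. For $d=0$, problem (1) has no positive definite feasible point.

The balance constraint cannot be treated approximately. Join unit-weight cliques on $n/2+1$ and $n/2-1$ vertices by one edge, and let $d=0$. In any feasible Gram representation, the vectors of the larger clique sum to a vector of norm at most $n/2-1$. Hence $f^*\ge(n/2+1)^2-(n/2-1)^2=2n$. If $J\bullet X\le4$ is allowed, the value drops to at most $4$. Also, the total weight is of order $n^2$, so additive guarantees are of little use here.

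Every vector $\theta$ gives a valid cut for (2):

$$\theta^T(L-\operatorname{Diag}(y)+tJ)\,\theta\ge0.\tag{3}$$

The usual choice is an eigenvector for the smallest eigenvalue [12, 24]. A violated cut also suggests a primal step, namely to append a multiple of $\theta$ to a factor of $X$. The rows of the factor must remain unit vectors, so the step is limited by $\|\theta\|_\infty$. An eigenvector concentrated on a few vertices then gives little progress.

### 2.2 Separation with Bounded Cuts

The following routine replaces the eigenvector computation. It finds a vector that violates the constraint even after its large entries have been paid for, or it finds a small correction.

**Proposition 2.** *Let $T$ be a symmetric $N\times N$ matrix, $U\in\mathbb R^{n\times N}$, $\beta\in\mathbb R^n_{>0}$ and $\delta\in(0,1)$. Suppose that $\|T\|\le1$ and $U^T\operatorname{Diag}(\beta)U\preceq I$. Let $\ell\ge2$ satisfy $n,N,1/\delta,\beta_i,1/\beta_i\le\exp(\ell)$. A randomized routine uses $\delta^{-1/2}\ell^{O(1)}$ vector operations and products with $T$, $U$ and $U^T$, and with probability at least $1-\exp(-\ell)$ returns one of the following.*

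*(a) A vector $\xi$ with $\|\xi\|\le1$ and, for an absolute constant $c_0>0$,*

$$\xi^TT\xi+\sum_{i:\,|(U\xi)_i|>1}\beta_i(U\xi)_i^2\le-c_0\delta/\ell^3 .$$

*(b) A vector $z\ge0$ with $\sum_iz_i\le\delta$ and $T+U^T\operatorname{Diag}(z)U\succeq-\delta I$.*

The proof is in Appendix A.

### 2.3 Balanced Configurations

If $d>0$, add an isolated vertex $0$ and pad $L$ with zeros. Give each original vertex the mass $\mu_i=1/(n+d)$, and give vertex $0$ the mass $d/(n+d)$. For a scalar, vector or matrix quantity $g_i$ indexed by the vertices, write $\langle g\rangle=\sum_i\mu_ig_i$. Products inside $\langle\cdot\rangle$ are taken vertex by vertex, and $\|g\|_\mu=\langle\|g\|^2\rangle^{1/2}$.

A *configuration* $v$ is a family of unit vectors $v_i\in\mathbb R^k$. It is *balanced* if $\langle v\rangle=0$. Problem (1) is equivalent to minimizing

$$f(v)=\sum_{\text{edges }ij}w_{ij}\|v_i-v_j\|^2$$

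over balanced configurations of any dimension. Define

$$H(v)=I-\langle vv^T\rangle,\qquad \rho(v)=\lambda_{\min}(H(v)).\tag{4}$$

We call $\rho(v)$ the *spread*. It vanishes exactly when the configuration has rank one. For $0<\delta\le1/40$ we use the potential

$$\Psi_\delta(v)=\log f(v)-\delta\,\psi(\rho(v)),\qquad
\psi(x)=\begin{cases}\log(4x)-4x+1,&x\le1/4,\\0,&x\ge1/4.\end{cases}\tag{5}$$

Note that $\psi'(x)=\max\{1/x-4,0\}$.

Fix a balanced $v$ with positive spread, scale the weights so that $f(v)=1$, and write $H=H(v)$. We distinguish two overlapping cases. Either may be used when both apply.

- *Narrow case:* $\rho(v)\le1/3$. Set $\rho=\rho(v)$, and let $e$ be a unit eigenvector of $H$ for this eigenvalue.
- *Wide case:* $\rho(v)\ge1/4$. Set $\rho=1/4$ and $e=0$.

Let

$$a_i=e^Tv_i,\qquad s_i=1-a_i^2,\qquad \kappa=\delta\psi'(\rho),\qquad \omega_i=\tfrac12\sum_jw_{ij}\|v_i-v_j\|^2 .$$

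In both cases,

$$H\succeq\rho I,\quad \langle s\rangle\le4\rho,\quad\langle a\rangle=0,\quad a^TLa\le1,\quad \sum_i\omega_i=1,\quad \kappa\le\delta/\rho\le\kappa+4\delta .$$

In the wide case $\kappa=0$. In the narrow case $\langle s\rangle=\rho$ and $\langle a^2\rangle\ge2/3$, and the other eigenvalues of $H$ are at least $2/3$ because $\langle vv^T\rangle$ has trace one.

The trial dual vector $y$ is defined by

$$h_i=\omega_i-\kappa\mu_is_i,\qquad \zeta=H^{-1}\sum_ih_iv_i,\qquad y_i=h_i+\mu_i\,\zeta^Tv_i.\tag{6}$$

It satisfies $\sum_iy_i=1-\kappa\langle s\rangle\ge1-\delta$. We search for cuts using the quadratic form

$$S(\theta)=\theta^T(L-\operatorname{Diag}(y))\theta-\kappa Q(\theta),\qquad Q(\theta)=\min_{\lambda\in\mathbb R}\langle(\theta-\lambda a)^2\rangle.\tag{7}$$

The minimum is attained at $\lambda(\theta)=\langle a\theta\rangle/\langle a^2\rangle$ in the narrow case. In the wide case we set $\lambda(\theta)=0$.

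The next result turns a cut into a primal step. Its error term does not depend on the spread.

**Proposition 3.** *There are absolute constants $\eta_0,C_0>0$ with the following property. Suppose that $0<\eta\le\eta_0$ and*

$$\langle\theta\rangle=0,\qquad\|\theta\|_\infty\le\eta,\qquad\theta^TL\theta\le\eta^2,\qquad Q(\theta)\le\rho\eta^2.\tag{8}$$

*Then there is $b\in\mathbb R^k$ such that the configuration*

$$v_i^+=\left(\sqrt{1-\theta_i^2}\;\frac{v_i+b}{\|v_i+b\|},\ \theta_i\right)\in\mathbb R^{k+1}\tag{9}$$

*is balanced, has spread at least $\rho/2$, and satisfies $\Psi_\delta(v^+)\le\Psi_\delta(v)+S(\theta)+C_0\eta^4$.*

The point $-b$ is a weighted geometric median of the $v_i$. Applying Proposition 2 in preconditioned coordinates gives either such a cut or a certificate.

**Proposition 4.** *Let $\ell\ge2$ satisfy $n,1/\delta,1/\rho\le\exp(\ell)$. Given $\rho$, $a$, $\omega$ and $y$, a randomized routine uses $m\delta^{-1/2}\ell^{O(1)}$ operations, and with probability at least $1-2\exp(-\ell)$ returns one of the following.*

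*(a) A vector $\theta$ satisfying (8) with $\eta=1$ and $S(\theta)\le-c_1\delta/\ell^3$, where $c_1>0$ is an absolute constant.*

*(b) A vector $\hat y$ with $\sum_i\hat y_i\ge1/(1+40\delta)$ and*

$$\theta^T(L-\operatorname{Diag}(\hat y))\theta\ge\delta\langle\theta^2\rangle\quad\text{whenever }\langle\theta\rangle=0.\tag{10}$$

Propositions 3 and 4 are proved in Appendices B and C.

### 2.4 Proposed Approach

Let $\ell$ be a sufficiently large constant multiple of $\log(nW/\varepsilon)$, and let $c_2>0$ be a sufficiently small constant. Start with $\delta=1/40$ and the explicit balanced configuration in $\mathbb R^3$ given in Appendix D. Then repeat these steps.

1. Scale the weights so that $f(v)=1$, compute (6), and call the routine of Proposition 4.
2. If it returns a cut $\theta$, apply (9) to $\eta\theta$ with $\eta^2=c_2\delta/\ell^3$.
3. If it returns $\hat y$ and $\delta>\varepsilon/40$, halve $\delta$.
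4. If it returns $\hat y$ and $\delta\le\varepsilon/40$, undo the scaling and stop.

### 2.5 Convergence Analysis

**Theorem 5.** *Suppose that Assumption 1 holds and $0<\varepsilon\le1$. The method of Section 2.4 can be implemented with*

$$\tilde O\big(m\varepsilon^{-3/2}+n\varepsilon^{-2}\big)$$

*operations. With probability at least $1-n^{-10}$, it returns $V\in\mathbb R^{n\times k}$ with $k=\tilde O(1/\varepsilon)$ and a pair $(y,t)$ such that $VV^T$ is feasible for (1), $(y,t)$ is feasible for (2), and*

$$L\bullet VV^T\le(1+\varepsilon)\,(\mathbf 1^Ty-td^2).$$

The proof is in Appendix D.

## 3 Application to Max-Cut

Let $L^+$ be the signless Laplacian, so that $\theta^TL^+\theta=\sum_{\text{edges}}w_{ij}(\theta_i+\theta_j)^2$. The min-uncut relaxation is

$$\min\{L^+\bullet X:\ \operatorname{diag}(X)=\mathbf 1,\ X\succeq0\}.\tag{11}$$

It has the same solutions as the max-cut relaxation, since $\frac14L\bullet X+\frac14L^+\bullet X$ is the total edge weight. At the optimum the uncut weight is at most the cut weight, and it may be far smaller. Relative accuracy for (11) is therefore the stronger requirement. For a bipartite graph the optimal value is zero.

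**Theorem 6.** *Suppose that Assumptions 1.1 and 1.3 hold, the graph is not bipartite, and $0<\varepsilon\le1$. A randomized method uses $\tilde O(m\varepsilon^{-3/2})$ operations. With probability at least $1-n^{-10}$, it returns a matrix $V$ with unit rows and $\tilde O(1/\varepsilon)$ columns, and a vector $y$, such that $L^+\succeq\operatorname{Diag}(y)$ and $L^+\bullet VV^T\le(1+\varepsilon)\mathbf 1^Ty$.*

The proof is in Appendix E.

## 4 Conclusions

For fixed $\varepsilon$ and polynomially bounded weights, the SDP bound for bisecting a connected graph can be computed within a factor $1+\varepsilon$ in randomized nearly linear time, with both solutions exactly feasible. Up to logarithms, the dependence on the size of the graph is the same as for the second-eigenvalue bound.

The result is theoretical. The constants and the powers of the logarithms are large, we count real arithmetic operations, and we report no computational experiments. The term $n\varepsilon^{-2}$ comes from maintaining balance at every step, and we do not know whether it can be removed. The analysis covers neither partitions into more than two parts nor relaxations with triangle inequalities.

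## Appendix A Proof of Proposition 2

**The routine.** Start with $z=0$ and write $T_z=T+U^T\operatorname{Diag}(z)U$. There is one stage for each $\tau=1,\frac23,(\frac23)^2,\dots$ with $\tau>\delta$, so there are at most $3\ell$ stages. A stage starts from $T_z\succeq-\tau I$ and aims to reach $T_z\succeq-\frac23\tau I$. It consists of $\lceil C\ell\rceil$ rounds, for a large constant $C$. Let $N_0=O(\ell^2)$ be the total number of rounds.

Choose an even $q=O(\ell)$ with $q\ge15\ell$. Choose an even $p=O(\ell)$ large enough that

$$2^{1-p}\sum_i\beta_i\le\sigma,\qquad\text{where }\ \sigma:=\frac{\delta}{2000(p+1)N_0}.$$

For $u=U\xi$, define

$$\alpha_i(\xi)=\frac{2\beta_iu_i^p}{1+u_i^p},\qquad D(\xi)=U^T\operatorname{Diag}(\alpha(\xi))U.$$

The derivative of $u_i\alpha_i$ with respect to $u_i$ is $\alpha_i(1+p/(1+u_i^p))$. Hence $D(\xi)\xi$ is the gradient of a smooth convex function $\varphi$, and

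$$0\preceq\nabla^2\varphi(\xi)\preceq(p+1)D(\xi)\preceq2(p+1)I.$$

In each round, let $M=T_z+2\tau I$ and $A=\tau M^{-1}$. Draw independent standard Gaussian vectors $g_1,g_2$ and set

$$g=\sqrt{\sigma/\tau}\;\frac{A^{q/2}g_1}{\|A^{q/2}g_2\|}.$$

Let $\xi$ minimize $\frac12\xi^TM\xi+\varphi(\xi)-\tau g^T\xi$, so that

$$(M+D(\xi))\xi=\tau g.\tag{A1}$$

Put $R=\xi^T(T_z+D(\xi))\xi$. If $\|\xi\|\le1$ and $R\le-\sigma/800$, return $\xi$. Otherwise, add $(p+1)\alpha(\xi)$ to $z$, provided that the entries of this increment sum to at most $\delta/N_0$. After the last stage, return $z$.

A returned $\xi$ satisfies (a), because $z\ge0$ and $\alpha_i\ge\beta_i$ when $|u_i|>1$. A returned $z$ has sum at most $\delta$. It remains to show that each stage returns a vector or reaches its aim.

**One round.** Suppose that $T_z\succeq-\tau I$ and that the aim has not been reached. Then $0\prec A\preceq I$ and $\lambda_{\max}(A)>3/4$. Define

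$$A'=\tau\big(M+(p+1)D(\xi)\big)^{-1},\qquad\Phi=\operatorname{tr}A^{q+1},\qquad\Phi'=\operatorname{tr}(A')^{q+1}.$$

The power mean inequality gives

$$\Phi\ge N^{-1/q}\lambda_{\max}(A)\operatorname{tr}A^q\ge0.7\operatorname{tr}A^q.$$

We have $A'\preceq A$. If $x$ is a unit eigenvector of $A'$ with eigenvalue $\lambda$, Jensen's inequality gives $x^TA^qx\ge(x^TAx)^q\ge\lambda^q$. Summing over an eigenbasis shows that $\operatorname{tr}(A^qA')\ge\Phi'$.

Conditionally on $g_2$, the vector $g$ is Gaussian with covariance $\Sigma=\gamma A^q/\operatorname{tr}A^q$, where $\gamma=\operatorname{tr}\Sigma$. The variable $\sigma/(\tau\gamma)=\|A^{q/2}g_2\|^2/\operatorname{tr}A^q$ has mean one and second moment at most three. By the Paley–Zygmund and Markov inequalities,

$$\sigma/24\le\tau\gamma\le2\sigma$$

with probability at least $1/24$. Fix such a $g_2$. Then $\mathbb E\|g\|^2=\gamma$ and $\mathbb E\|g\|^4\le3\gamma^2$.

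The map $g\mapsto\xi$ is smooth. Its Jacobian is $\tau(M+\nabla^2\varphi(\xi))^{-1}$, which lies between $A'$ and $I$. Gaussian integration by parts [23] says that $\mathbb E\,g^T\xi$ is the expected trace of $\Sigma$ times this Jacobian. Therefore

$$\mathbb E\,g^T\xi\ \ge\ \gamma\,\frac{\mathbb E\operatorname{tr}(A^qA')}{\operatorname{tr}A^q}\ \ge\ 0.7\,\gamma\,\frac{\mathbb E\,\Phi'}{\Phi}.\tag{A2}$$

If $\mathbb E\,g^T\xi\le0.6\gamma$, then $\mathbb E\,\Phi'\le\frac67\Phi$. Thus $\Phi'\le0.9\Phi$ with probability at least $1/21$.

Suppose instead that $\mathbb E\,g^T\xi>0.6\gamma$. By (A1) and $\|\xi-0.6g\|^2\ge0$,

$$R=\tau g^T\xi-2\tau\|\xi\|^2\le\tau\big(0.72\|g\|^2-1.4\,g^T\xi\big).$$

Hence $\mathbb ER\le-0.12\tau\gamma$. Equation (A1) also gives $\|\xi\|\le\|g\|$, so $R\ge-\tau\|g\|^2$. By the Cauchy–Schwarz inequality, $R\le-0.06\tau\gamma\le-\sigma/400$ with probability at least $0.06^2/3>10^{-3}$.

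In either case, $\|g\|^2\le100\gamma$ except with probability $3\cdot10^{-4}$. When this bound holds, $\|\xi\|^2\le200\sigma/\tau\le1/4$, and (A1) gives $\sum_i\alpha_iu_i^2\le\tau g^T\xi\le200\sigma$. Separating the indices with $|u_i|\ge1/2$ from the rest, we get

$$\sum_i\alpha_i\le800\sigma+2^{1-p}\sum_i\beta_i\le801\sigma.$$

The increment then sums to at most $\delta/(2N_0)$ and passes its test. So, with probability bounded below by an absolute constant, the round returns a vector or multiplies $\Phi$ by at most $0.9$. On this event the relevant tests hold with a factor of two to spare.

**Inexact solves.** Since $z\le2(p+1)N_0\beta$, we have $\tau I\preceq M\preceq O(\ell^3)I$. A round solves $q$ linear systems and problem (A1). Each amounts to minimizing a $\tau$-strongly convex function with an $O(\ell^3)$-Lipschitz gradient. For any constant $C'$, the accelerated gradient method [17] reaches relative error $\exp(-C'\ell)$ in $\delta^{-1/2}\ell^{O(1)}$ steps. We run it for this fixed number of steps.

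On the event above, $\|A^{q/2}g_2\|^2\ge\frac12(3/4)^q$. We may also assume $\|g_1\|^2,\|g_2\|^2\le10^6N$, which leaves probability at least $10^{-5}$. The maps $A$ and $g\mapsto\xi$ are nonexpansive. Row $i$ of $U$ has norm at most $\beta_i^{-1/2}$, so $\alpha$, $D$ and $R$ are $\exp(O(\ell))$-Lipschitz on the unit ball. For large $C'$, the computed round therefore still returns a vector or multiplies $\Phi$ by at most $0.95$. Call such a round successful.

**One stage.** Since $z$ only increases, $\Phi$ never increases within a stage. It starts at most at $N$, and it exceeds $(3/4)^{q+1}$ until the aim is reached. Thus $O(\ell)$ successes suffice. Until then, each round succeeds with conditional probability at least $10^{-5}$. For large $C$, a Chernoff bound shows that the stage fails with probability at most $\exp(-3\ell)$. A union bound over the stages completes the proof. □

## Appendix B Proof of Proposition 3

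Write $\|x\|_H^2=x^THx$ and $P_i=I-v_iv_i^T$. Then

$$\|Px\|_\mu=\|x\|_H,\qquad\|x\|\le\|x\|_H/\sqrt\rho,\qquad\|x\|_{H^{-1}}\le\|x\|/\sqrt\rho.$$

The following cancellation offsets the poor conditioning of $H$.

**Lemma 7.** *If $\theta=\lambda a+u$ with $\lambda\in\mathbb R$ and $\langle u\rangle=0$, then*

$$\|\langle\theta^2v\rangle\|_{H^{-1}}\le5\sqrt\rho\,\big(\lambda^2+\langle u^2\rangle/\rho\big).$$

*Proof.* We have $a_iv_i=e-P_ie$ and $a_i^2=1-s_i$. Since $\langle v\rangle=0$ and $\langle u\rangle=0$,

$$\langle\theta^2v\rangle=-\lambda^2\langle sv\rangle-2\lambda\langle uPe\rangle+\langle u^2v\rangle.$$

The first and third terms have $H^{-1}$-norms at most $4\sqrt\rho\,\lambda^2$ and $\langle u^2\rangle/\sqrt\rho$. For any $x$, we have $|x^T\langle uPe\rangle|\le\|u\|_\mu\|x\|_H$. So the second term has $H^{-1}$-norm at most $2|\lambda|\|u\|_\mu\le\sqrt\rho\,\lambda^2+\langle u^2\rangle/\sqrt\rho$. □

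*Proof of Proposition 3.* Let $\lambda=\lambda(\theta)$ and $u=\theta-\lambda a$. Then

$$|\lambda|\le2\eta,\qquad\langle u\rangle=\langle au\rangle=0,\qquad\|u\|_\mu^2=Q(\theta)\le\eta^2\rho.$$

Put $c_i=\sqrt{1-\theta_i^2}$ and $\bar c=\sqrt{1-\lambda^2}$.

**The imbalance.** Let $\Delta_i=\theta_i^2-\lambda^2=-\lambda^2s_i+u_i(\theta_i+\lambda a_i)$. Since $\|s\|_\mu^2\le\langle s\rangle\le4\rho$, we have $\|\Delta\|_\mu=O(\eta^2\sqrt\rho)$. Taylor's theorem gives $c_i=\bar c-\Delta_i/(2\bar c)+O(\Delta_i^2)$. In particular,

$$\|c-\bar c\|_\mu=O(\eta^2\sqrt\rho).\tag{B1}$$

Because $\langle v\rangle=0$, the vector $\nu=\langle cv\rangle$ is within Euclidean distance $O(\eta^4\rho)$ of $-\langle\theta^2v\rangle/(2\bar c)$. Lemma 7 now gives, for an absolute constant $C_1$,

$$\|\nu\|_{H^{-1}}\le C_1\eta^2\sqrt\rho,\qquad\big\|\nu+\tfrac12\langle\theta^2v\rangle\big\|_{H^{-1}}=O(\eta^4\sqrt\rho).\tag{B2}$$

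**Recentring.** Consider $\Gamma(b)=\langle c\,\|v+b\|\rangle$ on the ellipsoid $\mathcal E=\{b:\|b\|_H\le20C_1\eta^2\sqrt\rho\}$. On $\mathcal E$ we have $\|b\|=O(\eta^2)$. Set $r_i=\|v_i+b\|$ and $\hat v_i=(v_i+b)/r_i$. The angle between $v_i$ and $\hat v_i$ is acute and its sine is $\|P_ib\|/r_i$. Hence

$$\|\hat v-v\|_\mu=O(\|b\|_H)=O(\eta^2\sqrt\rho).\tag{B3}$$

The derivatives of $\Gamma$ are $\nabla\Gamma=\langle c\hat v\rangle$ and $\nabla^2\Gamma=\langle(c/r)(I-\hat v\hat v^T)\rangle$. By (B3), for every $x$,

$$\|(I-\hat v\hat v^T)x-Px\|_\mu=O(\eta^2\sqrt\rho)\|x\|=O(\eta^2)\|x\|_H.$$

Since $c_i/r_i=1+O(\eta^2)$, it follows that

$$(1-O(\eta^2))H\preceq\nabla^2\Gamma\preceq(1+O(\eta^2))H\quad\text{on }\mathcal E.\tag{B4}$$

For small $\eta_0$, the function $\Gamma$ is thus $\frac12$-strongly convex on $\mathcal E$ in the $H$-norm. As $\nabla\Gamma(0)=\nu$, its minimizer $b$ over $\mathcal E$ satisfies $\|b\|_H\le2C_1\eta^2\sqrt\rho$. This point is interior, so $\langle c\hat v\rangle=0$. Together with $\langle\theta\rangle=0$, this shows that $v^+$ is balanced.

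Integrating (B4) from $0$ to $b$ gives $\|Hb+\nu\|_{H^{-1}}=O(\eta^4\sqrt\rho)$. With (B2), we obtain

$$\big\|2b-H^{-1}\langle\theta^2v\rangle\big\|=O(\eta^4).\tag{B5}$$

**The objective.** We have the identities

$$\|v_i^+-v_j^+\|^2=c_ic_j\|\hat v_i-\hat v_j\|^2+(c_i-c_j)^2+(\theta_i-\theta_j)^2,$$

$$\|v_i-v_j\|^2=r_ir_j\|\hat v_i-\hat v_j\|^2+(r_i-r_j)^2.$$

Let $\chi_i=c_i^2/r_i^2=1-\theta_i^2-2b^Tv_i+O(\eta^4)$. Then $c_ic_j/(r_ir_j)\le(\chi_i+\chi_j)/2$ and $|c_i-c_j|=O(\eta)|\theta_i-\theta_j|$. Summing over the edges gives $f(v^+)\le\sum_i\omega_i\chi_i+\theta^TL\theta+O(\eta^4)$. Hence

$$\log f(v^+)\le\theta^TL\theta-\sum_i\omega_i(\theta_i^2+2b^Tv_i)+O(\eta^4).\tag{B6}$$

**The spread.** We claim that $\rho(v^+)\ge\rho/2$ and

$$\delta\psi(\rho(v^+))\ge\delta\psi(\rho(v))+\kappa\big(Q(\theta)-\langle s(\theta^2+2b^Tv)\rangle\big)-O(\eta^4).\tag{B7}$$

Consider the wide case first. The largest eigenvalue of a positive semidefinite block matrix is at most the sum of the largest eigenvalues of its diagonal blocks. Applied to $\langle v^+(v^+)^T\rangle$, this gives $\rho(v^+)\ge\rho(v)-O(\eta^2)\ge\frac14-O(\eta^2)$. Since $\psi(1/4)=\psi'(1/4)=0$ and $\kappa=0$, the claim follows.

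In the narrow case, use the orthonormal vectors $x=(\bar ce,\lambda)$ and $x'=(-\lambda e,\bar c)$. Let $\perp$ denote the component in $\mathbb R^k$ orthogonal to $e$. Then $\|v_i^\perp\|^2=s_i$ and $\|b^\perp\|=O(\|b\|_H)=O(\eta^2\sqrt\rho)$. The three components of $v_i^+$ are

$$x^Tv_i^+=a_i+O(\eta^2),\qquad x'^Tv_i^+=\bar cu_i+\lambda(\bar ca_i-c_ie^T\hat v_i),\qquad c_i\hat v_i^\perp=\sqrt{\chi_i}\,(v_i^\perp+b^\perp).$$

Using (B1) and (B3), we get

$$\|x'^Tv^+-u\|_\mu=O(\eta^3\sqrt\rho),\qquad\|c\hat v^\perp-v^\perp\|_\mu=O(\eta^2\sqrt\rho).\tag{B8}$$

Write $H^+=H(v^+)$. Since $\langle v^\perp\rangle=0$, we have $\|\langle\chi v^\perp\rangle\|=O(\eta^2\sqrt\rho)$. Therefore

$$\begin{aligned}x^TH^+x&=\langle(x'^Tv^+)^2\rangle+\langle\chi\|v^\perp+b^\perp\|^2\rangle\\&=\rho+Q(\theta)-\langle s(\theta^2+2b^Tv)\rangle+O(\eta^4\rho).\end{aligned}\tag{B9}$$

This equals $(1+O(\eta^2))\rho$, which is at most $2/5$. It is also the trace of $I-H^+$ compressed to the orthogonal complement of $x$. So the compression of $H^+$ to that complement is at least $\frac35I$.

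The component of $H^+x$ orthogonal to $x$ is $-\langle(x^Tv^+)\,(x'^Tv^+,\,c\hat v^\perp)\rangle$. We have $\langle au\rangle=0$, and $\langle av^\perp\rangle=0$ because $e$ is an eigenvector. By (B8), this component has norm $O(\eta^2\sqrt\rho)$. A Schur complement now gives

$$\rho(v^+)=x^TH^+x+O(\eta^4\rho).$$

In particular, $\rho(v^+)=(1+O(\eta^2))\rho\ge\rho/2$. On $[\rho/2,\infty)$, the function $\psi'$ is at most $2/\rho$ and is $4/\rho^2$-Lipschitz. Thus (B9) implies (B7).

**Conclusion.** Combining (B6) and (B7) gives

$$\Psi_\delta(v^+)-\Psi_\delta(v)\le\theta^TL\theta-\kappa Q(\theta)-\sum_ih_i\theta_i^2-2b^T\sum_ih_iv_i+O(\eta^4).$$

Since $\sum_i|h_i|\le2$, (B5) shows that $2b^T\sum_ih_iv_i=\zeta^T\langle\theta^2v\rangle+O(\eta^4)$. By (6) and (7), the right-hand side is $S(\theta)+O(\eta^4)$. □

## Appendix C Proof of Proposition 4

We use the approximate Cholesky factorization of Kyng and Sachdeva [13]. Let $\hat L$ be the Laplacian of a connected graph with $\hat m\le\exp(O(\ell))$ edges. In $\hat m\ell^{O(1)}$ operations, and with probability at least $1-\exp(-\ell)$, their algorithm finds a matrix $Z$ such that $\frac12\hat L\preceq Z^TZ\preceq\frac32\hat L$. The matrix $Z$ is triangular up to permutation and has $\hat m\ell^{O(1)}$ nonzero entries.

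**Coordinates.** Let $\beta_i=\omega_i+\mu_i/\rho$ and $B=L+\operatorname{Diag}(\beta)$. Join a ground vertex to each vertex $i$ with weight $\beta_i$, and factorize the resulting Laplacian. Back substitution in the nonzero rows of $Z$, with the solution normalized to vanish at the ground vertex, gives after scaling an invertible map $F$ with

$$\tfrac13\|x\|^2\le(Fx)^TB(Fx)\le\|x\|^2.\tag{C1}$$

Both $F$ and $F^T$ can be applied in $m\ell^{O(1)}$ operations.

For $\xi=(\lambda,x)$, set $u=Fx-\langle Fx\rangle\mathbf 1$ and $\theta=\lambda a+u$. We have $\langle Fx\rangle^2\le\rho\|x\|^2$ and $\mathbf 1^TB\mathbf 1=\sum_i\beta_i\le2/\rho$. Hence

$$u^TBu\le6\|x\|^2.$$

Define $T$ and $U$ by $\xi^TT\xi=S(\theta)$ and $U\xi=u$.

From $\sum_i|h_i|\le2$ we get $\|\zeta\|_H\le2/\sqrt\rho$ and $\|\zeta\|\le2/\rho$. In particular, $|h_i|\le\beta_i$ and $|y_i|\le3\beta_i$. Each of the terms

$$\theta^TL\theta,\qquad\sum_ih_i\theta_i^2,\qquad\zeta^T\langle\theta^2v\rangle,\qquad\kappa Q(\theta)$$

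is $O(\lambda^2+u^TBu)$. For the first two, use $a^TLa\le1$ and $\theta_i^2\le2\lambda^2+2u_i^2$. The third is bounded by Lemma 7, and the fourth by $Q(\theta)\le\langle u^2\rangle$. Thus $\|T\|=O(1)$.

Let $K$ be the absolute constant in (C2) below, and take a constant $\Lambda\ge\max\{1,\|T\|,6K\}$. Apply Proposition 2 to $T/\Lambda$ and $U$, with weights $K\beta/\Lambda$, tolerance $\delta/(3\Lambda)$, and a constant multiple of $\ell$.

**Outcome (a).** Here $\|\xi\|\le1$. Let $\Xi=\sum_{|u_i|>1}\beta_iu_i^2$, which is at most $6$. Clip the entries of $\theta$ to $[-2,2]$ to obtain $\bar\theta$, and let $\theta'=\bar\theta-\langle\bar\theta\rangle\mathbf 1$. Then $\langle\theta'\rangle=0$, $\|\theta'\|_\infty\le4$ and $\theta'^TL\theta'\le\theta^TL\theta=O(1)$.

At a clipped index, $|u_i|>1$, $|\theta_i|\le2|u_i|$ and $|\theta_i-\bar\theta_i|\le u_i^2$. Since $\mu_i\le\rho\beta_i$ and $\langle\theta\rangle=0$, it follows that $|\langle\bar\theta\rangle|\le\langle|\theta-\bar\theta|\rangle\le\rho\Xi$. Therefore

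$$\sum_i\beta_i|\theta_i'^2-\theta_i^2|\le4\Xi+\frac2\rho\cdot6\rho\Xi=16\Xi,\qquad|\langle a\theta'\rangle-\langle a\theta\rangle|\le\rho\Xi.$$

Now $Q(\theta)=\langle\theta^2\rangle-\lambda(\theta)\langle a\theta\rangle$ and $\langle a\theta\rangle=O(1)$. So $|Q(\theta')-Q(\theta)|=O(\rho\Xi)$, and in particular $Q(\theta')=O(\rho)$. Using $|y_i|\le3\beta_i$ and $\kappa\le1/\rho$, we conclude that

$$S(\theta')\le S(\theta)+K\Xi\tag{C2}$$

for an absolute constant $K$. By Proposition 2(a), the right-hand side is at most a negative constant times $\delta/\ell^3$. Dividing $\theta'$ by a constant gives outcome (a).

**Outcome (b).** After multiplying by $\Lambda$, we have $z\ge0$ with $\sum_iz_i\le\delta/3$ and

$$S(\theta)+\sum_iz_iu_i^2+\tfrac\delta3(\lambda^2+\|x\|^2)\ge0\quad\text{for all }(\lambda,x).\tag{C3}$$

Given $\theta$ with $\langle\theta\rangle=0$, take $\lambda=\lambda(\theta)$, $u=\theta-\lambda a$ and $x=F^{-1}u$. Then $\lambda^2\le\frac32\langle\theta^2\rangle$ and $\langle u^2\rangle=Q(\theta)\le\langle\theta^2\rangle$. By (C1) and $\delta/\rho\le\kappa+4\delta$,

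$$\tfrac\delta3\|x\|^2\le\delta u^TBu\le2\delta\theta^TL\theta+2\delta\sum_i\omega_i\theta_i^2+4\delta\lambda^2+\kappa Q(\theta)+4\delta\langle\theta^2\rangle.$$

Also, $\sum_iz_iu_i^2\le2\sum_iz_i\theta_i^2+\frac23\delta\lambda^2$. Substitute these bounds into (C3). The term $\kappa Q(\theta)$ cancels against the barrier term in $S$, leaving

$$(1+2\delta)\theta^TL\theta\ge\sum_i\big(y_i-2\delta\omega_i-2z_i-11.5\,\delta\mu_i\big)\theta_i^2.$$

Hence $\hat y=(y-2\delta\omega-2z-13\delta\mu)/(1+2\delta)$ satisfies (10). Since $\delta\le1/40$, its entries sum to at least $(1-17\delta)/(1+2\delta)\ge1/(1+40\delta)$. □

## Appendix D Proof of Theorem 5

**Initialization.** If $n$ is odd, take three unit vectors in the plane at angles of $120^\circ$. If $n$ is even, take the four signed coordinate vectors. Add antipodal pairs to obtain $n$ unit vectors $o_i$ with sum zero. Set

$$v_i=\big(\sqrt{1-d^2/n^2}\;o_i,\ d/n\big),$$

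and set $v_0=(0,0,-1)$ if $d>0$. This configuration is balanced. Two of its vectors satisfy $|v_i^Tv_j|\le1-1/n$, so $P_i+P_j\succeq I/n$. All masses are at least $1/(2n)$, so the spread is at least $1/(2n^2)$.

Every balanced configuration satisfies $\sum_{1\le i<j\le n}\|v_i-v_j\|^2=n^2-d^2\ge n$. Some pair therefore has squared distance at least $2/n$. The Cauchy–Schwarz inequality along a path joining this pair gives $f^*\ge2w_{\min}/n^2$. Since $f(v)\le2n^2w_{\max}$, we start with $f(v)/f^*\le n^4W$.

**Number of iterations.** Suppose that no randomized routine fails. For small $c_2$, Propositions 3 and 4 show that every primal step lowers $\Psi_\delta$ by at least a constant times $\delta^2/\ell^6$.

Call the iterations with a common $\delta$ a phase. A phase ends with (10). Applying (10) to each coordinate of an optimal configuration shows that $f(v)\le(1+40\delta)f^*$. Every phase after the first therefore starts with $\log(f(v)/f^*)\le80\delta$, where $\delta$ is its own parameter.

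Within a phase, $\Psi_\delta$ decreases and $f(v)\ge f^*$. So $-\psi(\rho(v))$ exceeds its value at the start of the phase by at most $40\log(n^4W)$ in the first phase, and by at most $80$ in each later one. Since $\log x\le\psi(x)\le\log(4x)+1$ on $(0,1]$, every iterate satisfies

$$\log(1/\rho(v))=O(\log(nW/\varepsilon)).$$

The constant does not depend on $\ell$, so $\ell$ can be chosen to meet the hypothesis of Proposition 4 throughout.

Finally, $\Psi_\delta\ge\log f^*$, and each phase starts with $\Psi_\delta\le\log f^*+O(\delta\ell)$. A phase thus has $O(\ell^7/\delta)$ iterations. The total number of iterations, and hence $k$, is $\tilde O(1/\varepsilon)$. Each iteration fails with probability $O(\exp(-\ell))$, so a union bound gives the stated probability. We abort if the operation budget is exceeded.

**Recovering the solutions.** Let $V$ have rows $v_1,\dots,v_n$. Then $VV^T$ is feasible for (1).

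If $d>0$, let $y$ be the restriction of $\hat y$ to the original vertices, and set $t=-\hat y_0/d^2$. Any $\theta\in\mathbb R^n$ extends to a vector with $\langle\theta\rangle=0$ by taking $\theta_0=-\mathbf 1^T\theta/d$. So (10) shows that $(y,t)$ is feasible for (2), with value $\sum_i\hat y_i$.

If $d=0$, let $y=\hat y$, and let $M_0$ be the largest absolute row sum of $L-\operatorname{Diag}(y)$. By (10), the compression of this matrix to $\mathbf 1^\perp$ is at least $(\delta/n)I$. A Schur complement shows that $t=M_0/n+M_0^2/\delta$ makes $(y,t)$ feasible, again with value $\sum_i\hat y_i$.

In both cases, undoing the scaling gives the required ratio, because $40\delta\le\varepsilon$.

**Computing $e$, $\zeta$ and $b$.** These are computed to error $\exp(-C'\ell)$ for a large constant $C'$. A product with $H$ and an evaluation of $\nabla\Gamma$ each cost $O(nk)$.

Run $O(\ell)$ power iterations on $I-H$ from a Gaussian vector. Use the narrow case if the final Rayleigh quotient is at least $0.7$, and the wide case otherwise. When $\rho(v)\le1/3$, the largest eigenvalue of $I-H$ is at least twice the next one. Except with probability $\exp(-\ell)$, the chosen case is therefore valid and $e$ has the required accuracy. In the narrow case, normalize the computed $e$ and set $\rho=1-\langle a^2\rangle$.

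The matrix $H_0=I-(1-\rho)ee^T$ has an explicit inverse and satisfies $\frac14H_0\preceq H\preceq H_0$, up to negligible errors. Gradient descent preconditioned by $H_0$, with step size $1/2$ and started at zero, computes $\zeta$ in $O(\ell)$ steps. By (B4), it also computes $b$ in $O(\ell)$ steps. Its iterates remain in $\mathcal E$, because their $H_0$-distance to $b$ decreases and $b\in\frac1{10}\mathcal E$.

These errors do not affect the certificate. The last part of Appendix C uses only

$$|a_i|\le1,\quad\langle a\rangle=0,\quad a^TLa\le1,\quad\delta/\rho\le\kappa+4\delta,\quad\sum_iy_i\ge1-\delta,$$

and $\langle a^2\rangle\ge2/3$ in the narrow case. All of these hold exactly for the computed data. The bounds $\|T\|=O(1)$ and $|y_i|\le3\beta_i$ hold with room to spare. On $\|\theta\|_\infty\le1$, the computed $Q$ and $S$ differ from the exact ones by $\exp(-C'\ell+O(\ell))$. So half of a computed cut is a valid cut for the exact data, with a smaller constant $c_1$.

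**Exact balance.** With the computed $b$, the vectors (9) have unit length and an imbalance of $O(\exp(-C'\ell))$. Denote them by $v_i$, and note that their spread is at least $\exp(-O(\ell))$. Since $\langle1-(v_1^Tv)^2\rangle\ge\rho(v)$, some $j$ has $1-(v_1^Tv_j)^2\ge\rho(v)$. Let $g=\mu_1v_1+\mu_jv_j$. Then

$$\mu_1v_1=\alpha\frac g{\|g\|}+\sqrt{\mu_1^2-\alpha^2}\;o,\qquad\alpha=\frac{\|g\|^2+\mu_1^2-\mu_j^2}{2\|g\|},$$

for a unit vector $o\perp g$. Both $\|g\|$ and the square root are at least $\mu_1\mu_j\sqrt{\rho(v)}$.

Replace $g$ by $g'=g-\langle v\rangle$, and replace $o$ by its normalized projection orthogonal to $g'$. Recompute $v_1$ from the same formulas and set $v_j=(g'-\mu_1v_1)/\mu_j$. Both are unit vectors, and the configuration is now exactly balanced. The formulas are $\exp(O(\ell))$-Lipschitz near the data, and so is $\Psi_\delta$. For large $C'$, at least half of the decrease in $\Psi_\delta$ is retained.

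**Cost.** We store $v_i^Tv_j$ for every edge. Under (9), these numbers become

$$\frac{c_ic_j}{r_ir_j}\big(v_i^Tv_j+b^Tv_i+b^Tv_j+\|b\|^2\big)+\theta_i\theta_j.$$

The edges at the two repaired vertices are recomputed directly. So $f(v)$ and $\omega$ are available in $O(m+nk)$ operations. One iteration costs $\tilde O(m\delta^{-1/2}+nk)$, and summing over the phases gives $\tilde O(m\varepsilon^{-3/2}+n\varepsilon^{-2})$. □

## Appendix E Proof of Theorem 6

Define $f(v)$ and $\omega$ using $\|v_i+v_j\|^2$ in place of $\|v_i-v_j\|^2$, and scale so that $f(v)=1$. There is no balance constraint. Use the potential $\log f(v)$, and let

$$S(\theta)=\theta^T(L^+-\operatorname{Diag}(\omega))\theta,\qquad\beta_i=\omega_i+1/n,\qquad B=L^++\operatorname{Diag}(\beta).$$

Apply (9) with $b=0$. Then

$$\|v_i^++v_j^+\|^2=c_ic_j\|v_i+v_j\|^2+(c_i-c_j)^2+(\theta_i+\theta_j)^2.$$

If $\|\theta\|_\infty\le\eta\le1/2$, then $|c_i-c_j|=O(\eta)|\theta_i+\theta_j|$. If also $\theta^TL^+\theta\le\eta^2$, the argument for (B6) gives $\log f(v^+)\le S(\theta)+O(\eta^4)$.

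Take two copies $i',i''$ of each vertex, and replace each edge $ij$ by $i'j''$ and $i''j'$. Construct $F$ as in (C1) for this graph, with weight $\beta_i$ on both copies. Set $\theta_i=((Fx)_{i'}-(Fx)_{i''})/2$. Symmetric and antisymmetric vectors are orthogonal for the form in (C1). Hence $\theta^TB\theta\le\|x\|^2/2$, and every $\theta$ arises from some $x$ with $\|x\|^2\le6\,\theta^TB\theta$.

Apply Proposition 2 with $x^TTx=S(\theta)$, $Ux=\theta$, weights $\beta$ and tolerance $\delta/3$. In outcome (a), clip $\theta$ to $[-1,1]$. Clipping is odd and nonexpansive, so it does not increase $\theta^TL^+\theta$. It raises $S$ by at most $\sum_{|\theta_i|>1}\beta_i\theta_i^2$. The primal step therefore lowers $\log f$ by at least a constant times $\delta^2/\ell^6$. In outcome (b),

$$(1+2\delta)L^+\succeq\operatorname{Diag}(\omega-z-2\delta\beta),$$

which gives a feasible dual vector of value at least $(1-5\delta)/(1+2\delta)$.

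Start with all $v_i$ equal. Around an odd cycle, the alternating sum of the vectors $v_i+v_j$ has norm two, so the optimal value is at least $4w_{\min}/n$. The phases of Appendix D thus take $\tilde O(1/\varepsilon)$ iterations. Each needs only the inner products on the edges and costs $\tilde O(m\varepsilon^{-1/2})$. The matrix $V$ is assembled at the end from the stored cuts in $O(nk)$ operations. □

## References

[1] Allen-Zhu Z, Lee YT, Orecchia L (2016) Using optimization to obtain a width-independent, parallel, simpler, and faster positive SDP solver. In: Proceedings of SODA. arXiv:1507.02259

[2] Arora S, Kale S (2016) A combinatorial, primal-dual approach to semidefinite programs. Journal of the ACM 63(2):12

[3] Boppana RB (1987) Eigenvalues and graph bisection: an average-case analysis. In: Proceedings of FOCS, pp 280–285

[4] Burer S, Monteiro RDC (2003) A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. Mathematical Programming 95(2):329–357

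[5] Charikar M, Wirth A (2004) Maximizing quadratic programs: extending Grothendieck's inequality. In: Proceedings of FOCS, pp 54–60

[6] Helmberg C, Rendl F (2000) A spectral bundle method for semidefinite programming. SIAM Journal on Optimization 10(3):673–696

[7] Helmberg C, Rendl F, Vanderbei RJ, Wolkowicz H (1996) An interior-point method for semidefinite programming. SIAM Journal on Optimization 6(2):342–361

[8] Hersch J (1970) Quatre propriétés isopérimétriques de membranes sphériques homogènes. Comptes Rendus de l'Académie des Sciences, Série A 270:1645–1648

[9] Jambulapati A, Lee YT, Li J, Padmanabhan S, Tian K (2020) Positive semidefinite programming: mixed, parallel, and width-independent. arXiv:2002.04830, with the authors' notice of an error

[10] Journée M, Bach F, Absil PA, Sepulchre R (2010) Low-rank optimization on the cone of positive semidefinite matrices. SIAM Journal on Optimization 20(5):2327–2351

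[11] Karisch SE, Rendl F, Clausen J (2000) Solving graph bisection problems with semidefinite programming. INFORMS Journal on Computing 12(3):177–191

[12] Krishnan K, Mitchell J (2006) A unifying framework for several cutting plane methods for semidefinite programming. Optimization Methods and Software 21(1):57–74

[13] Kyng R, Sachdeva S (2016) Approximate Gaussian elimination for Laplacians: fast, sparse, and simple. In: Proceedings of FOCS, pp 573–582

[14] Lee YT, Padmanabhan S (2020) An $\tilde O(m/\varepsilon^{3.5})$-cost algorithm for semidefinite programs with diagonal constraints. In: Proceedings of COLT. arXiv:1903.01859

[15] Mei S, Misiakiewicz T, Montanari A, Oliveira RI (2017) Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. In: Proceedings of COLT

[16] Nemirovski A, Roos C, Terlaky T (1999) On maximization of quadratic form over intersection of ellipsoids with common center. Mathematical Programming 86(3):463–473

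[17] Nesterov Y (2018) Lectures on Convex Optimization, 2nd edn. Springer, Cham

[18] Orecchia L, Sachdeva S, Vishnoi NK (2012) Approximating the exponential, the Lanczos method and an $\tilde O(m)$-time spectral algorithm for balanced separator. In: Proceedings of STOC. arXiv:1111.1491

[19] Orecchia L, Vishnoi NK (2011) Towards an SDP-based approach to spectral methods: a nearly-linear-time algorithm for graph partitioning and decomposition. In: Proceedings of SODA. arXiv:1010.4108

[20] Peng R, Tangwongsan K, Zhang P (2016) Faster and simpler width-independent parallel algorithms for positive semidefinite programming. arXiv:1201.5135

[21] Song Z, Zhang R (2026) A matrix Lee–Sidford barrier and faster semidefinite programming. arXiv:2611.30757

[22] Spielman DA, Teng SH (2014) Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. SIAM Journal on Matrix Analysis and Applications 35(3):835–885

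[23] Stein CM (1981) Estimation of the mean of a multivariate normal distribution. Annals of Statistics 9(6):1135–1151

[24] Sugishita N, Anjos MF. A subgradient projection method with outer approximation for solving semidefinite programming problems. School of Mathematics, University of Edinburgh
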